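# A Direct Proof That Residual Capacity and Extended Linking Inequalities Give the Same Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two formulations of the multicommodity capacitated network design problem with splittable flows, one facility type and nonnegative installation costs. One has general integer variables and residual capacity inequalities. The other is a multiple choice 0-1 model with extended linking inequalities. Frangioni and Gendron proved that their linear relaxations have the same optimal value, using Lagrangian duality and two convex hull theorems. We give a short proof that needs none of these tools. A solution of the 0-1 relaxation is converted by summing over the segments of each arc. A solution of the other relaxation is converted by dividing the flow on each arc between at most two consecutive segments. The convex hull theorem of Magnanti, Mirchandani and Vachani, on which the original proof rests, follows as a corollary.

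**Keywords:** *Multicommodity Capacitated Network Design, Reformulation, Residual Capacity Inequalities, Extended Formulation.*

## 1 Introduction

An instance of the *multicommodity capacitated network design problem* (MCND) consists of a directed network $G=(N,A)$ and a set $K$ of commodities. Commodity $k$ has a demand $d^k>0$, to be sent from $O(k)$ to $D(k)$ at a unit cost $c_{ij}^k$ on arc $(i,j)$. Capacity on that arc is bought in identical facilities, each of size $u_{ij}>0$ and cost $f_{ij}\ge 0$. Let $x_{ij}^k$ be the share of demand $k$ that uses the arc, and let $y_{ij}$ be the number of facilities bought there. The general integer model, called $I$, is

$$\min\ \sum_{k\in K}\sum_{(i,j)\in A} d^k c_{ij}^k x_{ij}^k+\sum_{(i,j)\in A} f_{ij}y_{ij} \tag{1}$$

$$\sum_{j:(i,j)\in A}x_{ij}^k-\sum_{j:(j,i)\in A}x_{ji}^k=\delta_i^k \qquad i\in N,\ k\in K \tag{2}$$

$$\sum_{k\in K}d^k x_{ij}^k\le u_{ij}y_{ij} \qquad (i,j)\in A \tag{3}$$

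$$0\le x_{ij}^k\le 1,\quad y_{ij}\ge 0 \qquad (i,j)\in A,\ k\in K \tag{4}$$

$$y_{ij}\ \text{integer} \qquad (i,j)\in A, \tag{5}$$

where $\delta_i^k$ equals $1$ at $O(k)$, $-1$ at $D(k)$, and $0$ elsewhere.

One way to tighten the linear programming (LP) relaxation of $I$ is to add the *residual capacity inequalities*, which gives model $I^+$. They are due to Magnanti, Mirchandani and Vachani [8], who proved that, together with (3) and (4), they describe the convex hull of the solutions on a single arc. Atamtürk and Rajan [2] separate them in linear time, and the survey [1] derives them by mixed-integer rounding. Convex hull results for more general sets have been obtained by Yaman [10], by Dash, Günlük and Wolsey [6], and by Wolsey and Yaman [9].

A second way is to introduce a 0-1 variable for each possible number of facilities, or *segment*, and to disaggregate the flows by segment. With the *extended linking inequalities* studied by Croxton, Gendron and Magnanti [5], this gives model $B^+$.

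Frangioni and Gendron [7, Theorem 7] showed that the LP relaxations of $I^+$ and $B^+$ have the same value. Their argument relaxes (2) in a Lagrangian fashion and identifies each LP bound with the resulting dual bound. For $I^+$ this step requires the convex hull theorem of [8]. For $B^+$ it requires an integrality theorem derived from [5]. This is the only earlier proof of the equivalence known to us.

In this paper, we prove the same theorem by converting feasible solutions of each relaxation into feasible solutions of the other. The proof invokes no external result, and uses neither duality nor extreme points or facets. Its main step is to show that, on each arc, a single residual capacity inequality allows the flow to be divided between two consecutive segments by linear interpolation.

Several ingredients come from earlier work. The set of commodities that selects this inequality, and the test (13) below, are those of the separation algorithm of Atamtürk and Rajan [2]. Proposition 1 is the usual rounding argument [1], applied to each segment. Dividing a point between the two sides of a disjunction is the method of Balas [3]. Bonami [4] exploits the fact that, for a split disjunction, the two weights can be read from the fractional part of the point. Our contribution is to show that the test of [2] directly produces such a division, and that the two pieces satisfy all the constraints of $B^+$.

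Section 2 puts the residual capacity inequalities in a convenient form. Section 3 states model $B^+$, gives the two conversions and proves the theorem. Section 4 concludes.

For a model $M$, we write $LP(M)$ for its LP relaxation and $v(M)$ for its optimal value, with $v(M)=+\infty$ if $M$ is infeasible. We also write $\alpha^+=\max\{\alpha,0\}$. Whenever a single arc is under discussion, its index $(i,j)$ is omitted.

## 2 Residual Capacity Inequalities

Fix an arc. We measure demands in facilities by setting $a^k=d^k/u$, and for $P\subseteq K$ we define

$$a^P=\sum_{k\in P}a^k,\qquad L(P)=\sum_{k\in P}a^kx^k .$$

Thus $L(P)$ is the *load* that the commodities of $P$ place on the arc, and (3) reads $L(K)\le y$. Model $I^+$ is obtained from $I$ by imposing, on every arc,

$$\sum_{k\in P}a^k(1-x^k)\ \ge\ \big(a^P-\lfloor a^P\rfloor\big)\big(\lceil a^P\rceil-y\big)\qquad P\subseteq K. \tag{6}$$

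We may replace $\lceil a^P\rceil$ by $\lfloor a^P\rfloor+1$ in (6), since the two differ only when the first factor on the right is zero. Rearranging, we find that (6) is the same as

$$L(P)-n\ \le\ (a^P-n)(y-n),\qquad\text{where } n=\lfloor a^P\rfloor . \tag{7}$$

Both conversions use the following observation:

$$\min\{\rho,\tau\}\le\rho\tau\qquad\text{if } 0\le\tau\le1 \text{ and } \rho\notin(0,1). \tag{8}$$

Indeed, $\rho\le\rho\tau$ when $\rho\le0$, and $\tau\le\rho\tau$ when $\rho\ge1$.

## 3 Multiple Choice 0-1 Reformulation

The segments of an arc are the elements of $S=\{1,\dots,\lceil a^K\rceil\}$. A binary variable $y^s$ indicates that $s$ facilities are bought, and $x^{ks}$ is the flow of commodity $k$ in that event. Model $B^+$ minimizes (1) subject to (2), the integrality of the $y^s$, and the following constraints on every arc:

$$x^k=\sum_{s\in S}x^{ks}\quad (k\in K),\qquad y=\sum_{s\in S}s\,y^s \tag{9}$$

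$$(s-1)y^s\le\sum_{k\in K}a^kx^{ks}\le s\,y^s\qquad s\in S \tag{10}$$

$$0\le x^{ks}\le y^s\qquad k\in K,\ s\in S \tag{11}$$

$$\sum_{s\in S}y^s\le1,\qquad y^s\ge0\quad (s\in S). \tag{12}$$

The upper bounds in (11) are the extended linking inequalities. This is the model of [7], with the segment flows $z^s=\sum_k d^kx^{ks}$ substituted out. It makes no difference whether (3) and (4) are also imposed, as our first result shows.

**Proposition 1** *On any arc, constraints (9)–(12) imply (3), (4) and (6).*

**Proof.** Summing (10) and (11) over $s$ and using (9) and (12) gives (3) and (4). Now fix $P\subseteq K$, and write $a^P=n+r$ with $n=\lfloor a^P\rfloor$. For each $s\in S$,

$$\sum_{k\in P}a^kx^{ks}\ \le\ \min\{a^P,s\}\,y^s\ \le\ \big(n+r(s-n)\big)\,y^s .$$

The first inequality follows from (10) and (11), and the second from (8) with $\rho=s-n$ and $\tau=r$. Summing over $s$ gives

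$$L(P)\ \le\ (1-r)\,n\sum_{s\in S}y^s+ry\ \le\ (1-r)\,n+ry,$$

which is (7). ∎

In the opposite direction, we keep the flows and allow the design variable to decrease.

**Proposition 2** *Let $(x,y)$ satisfy (3), (4) and (6) on an arc. Then there are values $x^{ks}$ and $y^s$ that satisfy (10)–(12), with*

$$\sum_{s\in S}x^{ks}=x^k\quad(k\in K),\qquad \sum_{s\in S}s\,y^s\le y .$$

*They can be chosen to vanish outside at most two consecutive segments.*

**Proof.** If $x=0$, set all the variables to zero. Otherwise, define

$$m=\lceil L(K)\rceil-1,\qquad t=\min\{y-m,\,1\},\qquad P=\{k\in K: x^k>t\}.$$

Since $0<L(K)\le\min\{y,a^K\}$, we have $m+1\in S$, $0<t\le1$, and $m<L(K)\le m+t\le y$.

We first show that

$$L(P)-m\ \le\ (a^P-m)\,t. \tag{13}$$

If $0<a^P-m<1$, then $P$ is nonempty, so $t<1$ and hence $t=y-m$. In this case (13) is (7). Otherwise, we have $L(P)-m\le\min\{a^P-m,\,t\}$, and (13) follows from (8).

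By (13) and $m<L(K)$,

$$\sum_{k\in K}a^k(x^k-t)^+\ =\ L(P)-t\,a^P\ \le\ (1-t)\,m\ \le\ \sum_{k\in K}a^k(1-t)x^k .$$

Also, $(x^k-t)^+\le(1-t)x^k$ for every $k$, because $0\le x^k\le1$. Some convex combination $w$ of the vectors $\big((x^k-t)^+\big)_{k\in K}$ and $(1-t)x$ therefore satisfies

$$(x^k-t)^+\le w^k\le(1-t)x^k\quad(k\in K),\qquad \sum_{k\in K}a^kw^k=(1-t)\,m. \tag{14}$$

We assign $w$ to segment $m$ and the remaining flow to segment $m+1$:

$$y^m=1-t,\quad x^{km}=w^k,\qquad\quad y^{m+1}=t,\quad x^{k,m+1}=x^k-w^k .$$

All other variables are zero. If $m=0$, then (14) forces $w=0$, and segment $m$ is omitted.

By (14), we have $0\le w^k\le1-t$ and $0\le x^k-w^k\le t$, which is (11). The load of segment $m$ is exactly $m\,y^m$. The load of segment $m+1$ is $L(K)-(1-t)m$, which lies between $mt$ and $(m+1)t$ because $m<L(K)\le m+t$. Hence (10) holds. Finally, (12) is clear, the segment flows add up to $x$, and $\sum_s s\,y^s=m+t\le y$. ∎

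The theorem of Frangioni and Gendron now follows.

**Theorem 3** *For all routing costs $c$ and all installation costs $f\ge0$,*

$$v(LP(B^+))=v(LP(I^+)).$$

**Proof.** By Proposition 1, the variables $(x,y)$ of a feasible solution of $LP(B^+)$ form a feasible solution of $LP(I^+)$ with the same cost.

Conversely, given a feasible solution of $LP(I^+)$, apply Proposition 2 to every arc and replace $y_{ij}$ by $\sum_s s\,y_{ij}^s$. The flows $x$ are unchanged, so (2) still holds and the result is feasible for $LP(B^+)$. No $y_{ij}$ has increased and $f\ge0$, so the cost has not increased. ∎

The assumption $f\ge0$ is part of the definition of MCND in [7], and it cannot be dropped. If a feasible instance has some $f_{ij}<0$, then $LP(I^+)$ is unbounded, whereas $LP(B^+)$ has a bounded feasible set.

The convex hull theorem used in the original proof is a consequence of the same construction.

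**Corollary 4** (Magnanti, Mirchandani and Vachani [8]) *On a single arc, let $X$ be the set of points $(x,y)$ that satisfy (3)–(5). Then $conv(X)$ is described by (3), (4) and (6).*

**Proof.** Let $(x,y)\in X$, $P\subseteq K$ and $n=\lfloor a^P\rfloor$. Then $L(P)-n\le\min\{y-n,\,a^P-n\}$. Since $y-n$ is an integer, (8) gives (7).

Conversely, let $(x,y)$ satisfy (3), (4) and (6), and apply Proposition 2. For each $s$ with $y^s>0$, the point $\big((x^{ks}/y^s)_{k\in K},\,s\big)$ belongs to $X$, by (10) and (11). Give these points the weights $y^s$, and give the remaining weight to the origin, which also belongs to $X$. This shows that $(x,\sum_s s\,y^s)\in conv(X)$. Since $X$ is closed under increasing $y$ by one, $conv(X)$ is closed under increasing $y$ by any positive amount. Hence $(x,y)\in conv(X)$. ∎

## 4 Conclusions

We have proved that, for nonnegative installation costs, the LP relaxations of $I^+$ and $B^+$ give the same bound, by exhibiting a conversion in each direction. The conversions leave the flows unchanged and never use the form of (2). The theorem therefore remains true when further constraints on the flow variables $x_{ij}^k$ alone are added to both models.

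The proof is also constructive. From an optimal solution of $LP(I^+)$, it computes the nonzero entries of an optimal solution of $LP(B^+)$ in $O(|A||K|)$ arithmetic and rounding operations. This solution uses at most two consecutive segments on each arc, however many segments the model contains.
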